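# NEURAL PREFERENCE LEARNING VIA TANGENT FEATURES: A SHARP DEPTH THRESHOLD FOR THE MONOTONICITY OF SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference learner is *gap monotone* if a gradient step favoring a over b never makes a lose ground to a third alternative. For scores that are linear in D features, this is impossible beyond $2^D$ distinct alternatives. We ask whether passing the same features through a neural network can restore the property, and we answer exactly for wide networks with unit-norm inputs. *(i)* In the neural tangent limit, SGD on a bias-free ReLU network is gap monotone for every set of alternatives if and only if the network has **at least five hidden layers**. *(ii)* This is one case of a local-to-global principle. For ReLU, leaky ReLU and residual networks with arbitrary layerwise learning rates, monotonicity on the whole sphere is decided by the sign of one explicit Taylor coefficient. With smooth activations, no depth suffices. *(iii)* The threshold persists at finite width. For separated inputs and a given training horizon, width polylogarithmic in the number of alternatives makes every step monotone, simultaneously for all sequences of comparisons.

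## 1 INTRODUCTION

An annotator who reports that a is better than b expects the report to help a. Learned preference models can disappoint this expectation: the preferred answer sometimes becomes less likely after the update (Pal et al., 2024; Razin et al., 2025). Gap monotonicity excludes this by requiring that the score of a gain at least as much as every other score.

Anonymous (2026) characterized this property for SGD on linear scores. It holds exactly when no three feature vectors form an obtuse angle. By a theorem of Danzer & Grünbaum (1962), at most $2^D$ distinct vectors in $\mathbb R^D$ can qualify. The same work shows that categorical features and independent high-dimensional random features do qualify. These guarantees are conditions on the data, and three nearby points on a great circle already violate them.

For nonlinear scores, Bareilles et al. (2025) give a sufficient condition on the gradients, and consider monotonicity of this strength unlikely in practice. To our knowledge, no standard network was known to satisfy the condition on general inputs. Yet the gradients of a network are features that the designer controls through the architecture. We therefore ask: *which architectures make SGD gap monotone, whatever the alternatives are?*

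The answer depends on depth. This is unexpected in the kernel regime, where ReLU networks of different depths have essentially the same function space (Bietti & Bach, 2021; Chen & Xu, 2021). Our contributions are the following.

- Section 2 defines a class of kernels containing the tangent kernels of ReLU, leaky ReLU and residual networks, with any layerwise learning rates.
- Section 3 checks, with standard tools, that these features still generalize. Linear preferences are learned at a rate independent of the number of alternatives.
- Section 4 contains the main results.
  - A kernel in the class is gap monotone for all sets of alternatives if and only if its second Taylor coefficient Γ at angle zero is nonnegative.
  - The critical depth is five hidden layers for a ReLU network, and nine blocks for an unscaled residual network. Training only the output layer fails at every depth, as does using a smooth activation.
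  - For ReLU networks, both sides of the threshold hold for the actual nonlinear SGD iterates at finite width.

  These results concern the kernel regime. They make no claim about feature learning, adaptive optimizers or transformers.
- Section 5 evaluates the threshold on a three-point example.

Appendix A discusses further related work.

## 2 MODEL AND LEARNING ALGORITHM

### 2.1 Scores and tangent kernels

Let $\mathcal A$ be a set of $A\ge2$ alternatives with distinct unit vectors $x_a\in\mathbb R^D$, where $D\ge2$. Write $\varphi_{ab}\in[0,\pi]$ for the angle between $x_a$ and $x_b$. A network with parameters $W$ assigns the score $\theta_a(W)$ to $a$, and we write $\theta_{a\ominus b}\triangleq\theta_a-\theta_b$.

At Gaussian initialization, $\langle\nabla\theta_a,\nabla\theta_b\rangle$ converges as the width grows to the *neural tangent kernel* $K(\varphi_{ab})$ (Jacot et al., 2018; Yang, 2020). For piecewise linear activations, this kernel is built from the arc-cosine maps (Cho & Saul, 2009)

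$$g_s(\varphi)\triangleq\arccos\big(\cos\varphi+s(\sin\varphi-\varphi\cos\varphi)\big),\qquad 0<s\le1/\pi .$$

Given $L\ge1$ and $s_0,\dots,s_{L-1}\in(0,1/\pi]$, define the functions of $\varphi$

$$\varphi_0\triangleq\varphi,\qquad \varphi_{l+1}\triangleq g_{s_l}(\varphi_l),\qquad P_{k,l}\triangleq\prod_{k\le j<l}(1-s_j\varphi_j),$$

and the constants

$$S_{k,l}\triangleq\sum_{k\le j<l}s_j,\qquad m_j\triangleq\tfrac13S_{0,j}+S_{j+1,L},\qquad \kappa_k\triangleq\sum_{k\le j<L}s_jm_j .$$

**Table 1:** Kernel terms contributed by each kind of parameter, for $0\le k\le L$ and $0\le l<L$.

| Type | Parameter | Forward factor $F$ | Backward factor $B$ | Coefficient of $\varphi^2$ in $FB$ |
|---|---|---|---|---|
| 1 | Dense weights | $\cos\varphi_k$ | $P_{k,L}$ | $\kappa_k-\frac12$ |
| 2 | Residual branch, outer weights | $\cos g_{1/\pi}(\varphi_l)$ | $P_{l+1,L}$ | $\kappa_{l+1}-\frac12$ |
| 3 | Residual branch, inner weights | $\cos\varphi_l$ | $(1-\varphi_l/\pi)P_{l+1,L}$ | $\kappa_{l+1}+m_l/\pi-\frac12$ |
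| 4 | Dense bias | $1$ | $P_{k,L}$ | $\kappa_k$ |
| 5 | Residual branch, inner bias | $1$ | $(1-\varphi_l/\pi)P_{l+1,L}$ | $\kappa_{l+1}+m_l/\pi$ |

**Definition 1.** A *rectifier kernel* is a finite sum $K=\sum_iw_iF_iB_i$ of terms from Table 1, with all $w_i>0$ and at least one term of type 1, 2 or 3. Its *index* Γ is the corresponding weighted sum of the last column.

Lemma 2 verifies that column, so that $K(\varphi)=K(0)+K'(0)\varphi+\Gamma\varphi^2+O(\varphi^3)$ as $\varphi\downarrow0$. The two kernels below are the standard limits (Arora et al., 2019; Yang, 2020).

**Example 1 (Fully connected networks).** Take $L$ hidden layers of width $n$ and independent $\mathcal N(0,1)$ weights:

$$h^0=x,\qquad z^l=W_{l-1}h^{l-1},\qquad h^l=\sigma(z^l)/\sqrt n\quad(1\le l\le L),\qquad \theta=W_Lh^L. \tag{1}$$

Let $\sigma(z)=\sqrt{2/(1+\nu^2)}\max(z,\nu z)$ with $\nu\in[0,1)$, so that ReLU is the case $\nu=0$. Then

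$$K=\sum_{k=0}^L\cos\varphi_k\,P_{k,L},\qquad s_l\equiv s=\frac{(1-\nu)^2}{\pi(1+\nu^2)}. \tag{2}$$

Layerwise learning rates reweight the terms, and freezing a layer deletes its term. Trainable biases initialized at zero add terms of type 4.

**Example 2 (Residual networks).** Let σ be the ReLU above and let $\lambda\in(0,1)$. Set $z^0=W_{\rm in}x$,

$$z^{l+1}=\sqrt{1-\lambda}\,z^l+\sqrt{\lambda/n}\;V_l\,\sigma(W_lz^l/\sqrt n),\qquad \theta=W_{\rm out}z^L/\sqrt n .$$

Here $s_l\equiv\lambda/\pi$, and

$$K=\cos\varphi\,P_{0,L}+\cos\varphi_L+\lambda\sum_{l<L}\big[\cos g_{1/\pi}(\varphi_l)+(1-\varphi_l/\pi)\cos\varphi_l\big]P_{l+1,L}. \tag{3}$$

Up to an overall factor, $\lambda=1/2$ is the unscaled skip connection.

### 2.2 Online learning via SGD

Outcomes are modeled as in the Generalized Bradley–Terry model (Fageot et al., 2024), with base distribution $f$ and cumulant generating function $\Phi_f$. An observation $(a_t,b_t,r^t)$ has residual $\delta^t\triangleq r^t-\Phi_f'(\theta^{t-1}_{a_t\ominus b_t})$. SGD with step size η performs

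$$W^t=W^{t-1}+\eta\,\delta^t\,\nabla\theta_{a_t\ominus b_t}(W^{t-1}),\qquad\theta^t=\theta(W^t), \tag{4}$$

with the convention $\sigma'(0)=0$ for ReLU. Its tangent-kernel counterpart is

$$\theta^t_c=\theta^{t-1}_c+\eta\,\delta^t\,\big[K(\varphi_{a_tc})-K(\varphi_{b_tc})\big],\qquad c\in\mathcal A. \tag{5}$$

Every rectifier kernel is a power series in $u=\cos\varphi$ with nonnegative coefficients. Indeed, this holds for $1-s\varphi=1-s\pi/2+s\arcsin u$. It holds for its antiderivative $\cos g_s$, which equals $s$ at $u=0$, and it is preserved by products and compositions. Hence $K(\varphi_{ab})=\langle\psi_a,\psi_b\rangle$ for some feature vectors $\psi_a$, and (5) is the update of Anonymous (2026) on these features.

## 3 CONVERGENCE RESULTS

One free score per alternative is monotone, but predicts nothing about uncompared alternatives. We first check that tangent features do not share this defect. Let $\mathcal L(\theta)\triangleq\mathbb E[\Phi_f(\theta_{a\ominus b})-r\theta_{a\ominus b}]$ be the population loss.

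**Proposition 1.** *Let $f$ be supported in $[-1,1]$. Let the observations be i.i.d., with any distribution of pairs and true scores $\theta^\star_a=\langle\beta^\star,x_a\rangle$. Run (5) from $\theta^0=0$ with the kernel (2), and put $p_\star\triangleq P_{0,L}(\pi/2)\ge2^{-L}$. Then $\bar\theta=\frac1T\sum_{t<T}\theta^t$ satisfies*

$$\mathbb E\,\mathcal L(\bar\theta)-\mathcal L(\theta^\star)\le\frac{\|\beta^\star\|^2}{2(L+1)p_\star\eta T}+8(L+1)\eta .$$

*Proof.* The chain rule gives $d\cos\varphi_k/du=P_{0,k}$, so the coefficient of $u$ in $K$ is at least $\mu\triangleq(L+1)p_\star$. We may therefore take $\psi_a=(\sqrt\mu\,x_a,\tilde\psi_a)$, and $\theta^\star$ is represented by $v=(\beta^\star/\sqrt\mu,0)$. Since $|\delta^t|\le2$ and $\|\psi_a\|^2=L+1$, the stochastic gradients have squared norm at most $G^2=16(L+1)$. The claim is now the usual bound $\|v\|^2/(2\eta T)+\eta G^2/2$ for convex losses (Zinkevich, 2003). □

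Optimizing η gives $4\|\beta^\star\|/\sqrt{p_\star T}$, whereas the same argument on the raw features gives $4\|\beta^\star\|/\sqrt T$. With five ReLU layers, the ratio is about 3.1 for all $A$ and $D$.

## 4 MONOTONICITY OF SGD UPDATES

### 4.1 Definition and an exact criterion

**Definition 2** (Anonymous, 2026). Step $t$ is *individually monotone* if $\delta^t(\theta^t-\theta^{t-1})_{a_t}\ge0$. It is *gap monotone* if $\delta^t(\theta^t-\theta^{t-1})_{a_t\ominus c}\ge0$ for every $c\in\mathcal A$.

We call $K$ *universally gap monotone* if every possible step of (5) is gap monotone, for every set of alternatives on the sphere. Suppose that probabilities are proportional to $e^{\theta_a}$ times fixed reference weights. Then a gap monotone step with $\delta^t>0$ cannot lower the probability of $a_t$.

Put $d(\varphi)\triangleq K(0)-K(\varphi)$. The update (5) is always individually monotone, because $d\ge0$. Gap monotonicity amounts to the nonnegativity of

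$$E(a,b,c)\triangleq\langle\psi_a-\psi_b,\psi_a-\psi_c\rangle=d(\varphi_{ab})+d(\varphi_{ac})-d(\varphi_{bc}). \tag{6}$$

This gives one inequality for each spherical triangle. Our main theorem shows that the infinitesimal triangles decide all the others.

**Theorem 1.** *In every dimension $D\ge2$, a rectifier kernel is universally gap monotone if and only if $\Gamma\ge0$. More precisely:*

1. *If $\Gamma\ge0$, then $E(a,b,c)>0$ whenever $a\notin\{b,c\}$.*
2. *If $\Gamma>0$, then $E(a,b,c)\ge c_K\min(\varphi_{ab},\varphi_{ac})^2$, where $c_K>0$ depends only on $K$.*
3. *If $\Gamma<0$, then $E(a,b,c)<0$ whenever $x_a$ is the midpoint of a sufficiently short great-circle arc from $x_b$ to $x_c$.*

The proof is in Appendix B. Two effects compete in $d$. Neurons whose gates differ on the two inputs contribute a subadditive part. The smooth motion of the activations contributes a part of order $\varphi^2$, which creates obtuse angles. In the kernel (2), their second-order coefficients have sizes of order $L^3$ and $L$, respectively.

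The difficulty is that each layer contracts angles, so the balance between the two effects changes with the scale and differs from layer to layer. We construct one weight function against which every term, at every angle, is at least as favorable as its Taylor coefficient predicts.

**Corollary 1.** *The kernel (2) is universally gap monotone if and only if $s^2L(L-1)\ge9/5$. The kernel (3) is universally gap monotone if and only if*

$$\lambda^2L(L-1)\big(12+\lambda(5L-7)\big)\ge9\pi^2(1+\lambda L).$$

*With equal learning rates on all trained parameters, the thresholds are those of Table 2.*

**Table 2:** Depths at which the tangent kernel is universally gap monotone.

| Architecture | Trained parameters | Monotone exactly when |
|---|---|---|
| ReLU | all weights | $L\ge5$ |
| ReLU | all weights and zero-initialized biases | $L\ge4$ |
| ReLU | last two weight matrices | $L\ge31$ |
| ReLU | output layer | never |
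| Leaky ReLU, $\nu=0.2$ | all weights | $L\ge8$ |
| Residual, $\lambda=1/2$ | all weights | $L\ge9$ |
| Residual, $\lambda\le1/L$ | all weights | never |

*Proof.* For constant $s$, we have $m_j=s(j/3+L-1-j)$. Summing gives

$$\kappa_0=\tfrac23s^2L(L-1),\qquad \kappa_{L-1}=\tfrac13s^2(L-1),\qquad\kappa_L=0,$$

$$\sum_{k=0}^L\kappa_k=\sum_{j<L}(j+1)sm_j=\big(\tfrac19+\tfrac16\big)s^2(L-1)L(L+1).$$

Hence the kernel (2) has index

$$\Gamma=(L+1)\Big(\tfrac5{18}s^2L(L-1)-\tfrac12\Big).$$

For ReLU, $\Gamma\ge0$ reads $L(L-1)\ge9\pi^2/5\approx17.8$. For $\nu=0.2$, the right side is about 46.9. Training biases replaces $5/18$ by $5/9$. The last two matrices give $\Gamma=(L-1)/(3\pi^2)-1$, and the output layer gives $\Gamma=-1/2$.

For (3), Table 1 gives $\Gamma=2\kappa_0+2\lambda\sum_{k\ge1}\kappa_k-1-\lambda L$, which yields the stated condition. At $\lambda=1/2$ it becomes $L(L-1)(5L+17)/(L+2)\ge36\pi^2\approx355.3$. The left side increases with $L$, equals 319.2 at $L=8$, and exceeds 405 at $L=9$. If $\lambda\le1/L$, the left side of the general condition is at most $17<9\pi^2$. □

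Depth helps only because the activation has a kink. The next result covers GELU, SiLU, softplus and tanh.

**Proposition 2.** *Suppose that σ and σ′ in (1) are Lipschitz. For any depth and any layerwise learning rates, the tangent kernel is either constant or not universally gap monotone.*

*Proof.* The kernel is a finite weighted sum of products of $\Sigma_0=\cos\varphi$, $\Sigma_{l+1}=\mathbb E[\sigma(Z)\sigma(Z')]$ and $\dot\Sigma_{l+1}=\mathbb E[\sigma'(Z)\sigma'(Z')]$. Here $Z,Z'$ are jointly Gaussian and centered, with variance $\Sigma_l(0)$ and covariance $\Sigma_l(\varphi)$. We have

$$\Sigma_{l+1}(0)-\Sigma_{l+1}(\varphi)=\tfrac12\mathbb E\big(\sigma(Z)-\sigma(Z')\big)^2\le\mathrm{Lip}(\sigma)^2\big(\Sigma_l(0)-\Sigma_l(\varphi)\big),$$

and likewise for $\dot\Sigma_{l+1}$. Thus $d(\varphi)=O(\varphi^2)$. If (6) is nonnegative for all midpoints, then $d(\varphi)\le2^jd(2^{-j}\varphi)\to0$ as $j\to\infty$. □

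**Remark 1.** Some normalization of the inputs is necessary. The gradient of a bias-free ReLU network is positively homogeneous in $x$, so the inputs $x,2x,3x$ have collinear features at every depth.

### 4.2 Pathwise monotonicity at finite width

We return to the nonlinear iteration (4). The margin in Theorem 1 absorbs both the randomness of the initialization and the movement of the gradients during training.

**Theorem 2.** *Consider the ReLU network (1), with $f$ supported in $[-1,1]$. There is a constant $C_L$ such that the following holds for all $D\ge2$, $\eta>0$, $T\ge1$ and $\varepsilon\in(0,1/2)$.*

1. *Let $L\ge5$, and let all angles between alternatives be at least $\Delta\in(0,1]$. Assume*
$$n\ge C_L(1+\eta T)^2\Delta^{-12}\log^3(nA/\varepsilon). \tag{7}$$
*With probability at least $1-\varepsilon$ over the initialization, for every sequence of $T$ observations with outcomes in $[-1,1]$, all steps of (4) are individually and gap monotone.*
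2. *Let $L\le4$. There are three unit vectors $x_a,x_b,x_c$ with the following property. If $\mathcal A$ contains them and (7) holds with $\Delta=1$, then with probability at least $1-\varepsilon$, in every such sequence, each step comparing $a$ with $b$ with $\delta^t\ne0$ satisfies $\delta^t(\theta^t-\theta^{t-1})_{a\ominus c}<0$.*

The proof is in Appendix C. The random-feature theorem of Anonymous (2026) requires pairwise independent feature vectors, which its proof shows to be nearly orthogonal. Theorem 2 allows any separated configuration, including strongly correlated inputs on a circle. The observations may also be chosen by an adversary who knows the weights. We have not optimized the exponents in (7).

## 5 NUMERICAL ILLUSTRATION

Place $x_b,x_a,x_c$ on a great circle, in this order, at intervals of 0.1 radians. A step of (5) on the pair $(a,b)$ changes $\theta_{a\ominus c}$ by $\eta\delta^tE$, where $E=2d(0.1)-d(0.2)$. Evaluating (2) for ReLU gives the following rounded values.

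| Hidden layers | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d(0.1)$ | 0.0416 | 0.1080 | 0.2028 | 0.3245 | 0.4717 |
| $d(0.2)$ | 0.1014 | 0.2380 | 0.4240 | 0.6544 | 0.9249 |
| $E$ | −0.018 | −0.022 | −0.018 | −0.005 | +0.018 |

With up to four layers, a win for $a$ benefits the uncompared alternative $c$ more than it benefits $a$. With five layers the sign is correct, and Theorem 1 shows that it is then correct for every triple.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. No training experiments were run, and the proofs have not been machine-checked. The values in Section 5 come from the recursion in Section 2.1, and no proof depends on them.

---

# Supplementary material

## A ADDITIONAL RELATED WORK

**Monotonicity with features.** Fageot et al. (2025) prove individual monotonicity of an offline estimator for diffusion embeddings. They also observe that appending scaled identity features helps monotonicity. Condition (6) is Theorem 1 of Anonymous (2026) applied to tangent features. Its strict version appears as a sufficient condition for small gradient steps in Bareilles et al. (2025, Theorem 5), who also note the consequence for softmax probabilities. Ren & Sutherland (2025) use the empirical tangent kernel to explain unwanted probability changes during fine-tuning.

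**Metrics of negative type.** Condition (6) says that the squared feature distance is itself a metric. Such metrics are classical (Deza & Laurent, 1997), and infinite examples are easy to design: the Laplace kernel gives one. The fact that $d$ is subadditive when $d(\varphi)/\varphi$ decreases is also classical. Our question is when the kernel of a standard network has these properties.

**Geometry of the tangent kernel.** Bietti & Mairal (2019) show that the two-layer ReLU tangent feature map is Hölder-$\frac12$ but not Lipschitz. Proposition 2 shows that such roughness is necessary for universal monotonicity, and Corollary 1 shows that it is not sufficient. The contraction of angles with depth is analyzed by Hayou et al. (2019) and Buchanan et al. (2021). The latter use concavity of the ReLU angle map and approximate the deep kernel by dropping the factors $\cos\varphi_k$. That approximation corresponds to the part $d_1$ below. The dropped factors are exactly what breaks monotonicity, so locating the threshold requires a comparison that loses nothing at angle zero.

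## B PROOFS ON MONOTONICITY

Throughout, $\varphi\in(0,\pi)$ unless stated otherwise, and primes denote derivatives in φ. Write $p_l\triangleq s_l\varphi_l$ and $q_l\triangleq1-p_l$, both in $(0,1)$. Define the linear operator

$$N[h]\triangleq h-\varphi h'=-\varphi^2\,(h/\varphi)'.$$

### B.1 One layer

**Lemma 1.** *Let $s\in(0,1/\pi]$, $p=s\varphi$ and $g=g_s(\varphi)$. Then $0<g<\varphi$ and $g'\sin g=(1-p)\sin\varphi$. Moreover,*

$$\frac{\varphi g'}{g}\le\frac{1-p}{1-2p/3}\le(1-p)^{1/3},\qquad g\le\varphi\sqrt{1-2p/3}.$$

*Proof.* By the definition of $g_s$,

$$1-\cos g=\int_0^\varphi(1-su)\sin u\,du=(1-\cos\varphi)\big(1-s\bar u(\varphi)\big),\qquad \bar u(\varphi)\triangleq\frac{\int_0^\varphi u\sin u\,du}{\int_0^\varphi\sin u\,du}. \tag{8}$$

This gives the first two claims. The function $\bar u$ is increasing. It satisfies $\bar u\le2\varphi/3$, because $\int_0^\varphi(u-2\varphi/3)\,u\,du=0$ and $\sin u/u$ decreases.

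Since $u\cot(u/2)$ decreases on $(0,\pi)$,

$$\frac{\varphi g'}g=(1-p)\,\frac{\varphi\cot(\varphi/2)}{g\cot(g/2)}\,\frac{1-\cos\varphi}{1-\cos g}\le\frac{1-p}{1-2p/3}.$$

The next inequality follows from $(1-p)^{2/3}\le1-2p/3$. Finally, the displayed bound gives $(\log(g/\varphi))'\le-(s/3)/(1-2s\varphi/3)$. Integrating from 0, where $g/\varphi\to1$, proves the last claim. □

### B.2 Decomposition of the kernel

Introduce the *gate terms* and the *smooth terms*

$$G_j\triangleq\varphi_jP_{j+1,L}\quad(0\le j<L),\qquad H_k\triangleq(1-\cos\varphi_k)P_{k,L}\quad(0\le k\le L).$$

Split $d=d_1+d_2$, where

$$d_1\triangleq\sum_iw_i(1-B_i),\qquad d_2\triangleq\sum_iw_i(1-F_i)B_i .$$

Let $w>0$ be the total weight of the terms of types 1–3.

**Lemma 2.** *We have $d_1=\sum_jc_jG_j$ with constants $c_j\ge0$, and $\Gamma=\sum_jc_jm_j-w/2$. For each term of type 1–3, $(1-F)B=\chi H_k$ for some $k$ and some smooth nonincreasing $\chi:(0,\pi)\to(0,1]$. As $\varphi\downarrow0$,*

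$$d(\varphi)=\Big(\sum_jc_j\Big)\varphi-\Gamma\varphi^2+O(\varphi^3),\qquad d_2(\varphi)=\tfrac w2\varphi^2+O(\varphi^3). \tag{9}$$

*Proof.* Telescoping gives

$$1-P_{k,L}=\sum_{j\ge k}s_jG_j,\qquad 1-(1-\varphi_l/\pi)P_{l+1,L}=G_l/\pi+\sum_{j>l}s_jG_j .$$

Comparing with Table 1 proves the first sentence.

For type 1, take $\chi=1$. For types 2 and 3, take $\chi=(1-y/\pi)/(1-s_ly)$. In type 2, use $y=\bar u(\varphi_l)$ and $k=l+1$, by (8). In type 3, use $y=\varphi_l$ and $k=l$. In both cases $y\in(0,\pi)$ increases with φ. Since $s_l\le1/\pi$, the function χ has the stated properties.

Finally, (8) gives $g_s(\varphi)=\varphi-s\varphi^2/3+O(\varphi^3)$. Hence $\varphi_j=\varphi-S_{0,j}\varphi^2/3+O(\varphi^3)$ and $G_j=\varphi-m_j\varphi^2+O(\varphi^3)$. Also $\chi H_k=\varphi^2/2+O(\varphi^3)$, and (9) follows. □

### B.3 A common weight for all layers

Define

$$U\triangleq\varphi\sin\varphi\,P_{0,L},\qquad \rho\triangleq P_{0,L}^{1/3}\in(0,1),\qquad \omega\triangleq\max\{\rho^3,\;2-1/\rho\}>0 .$$

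The common weight will be $\omega U$. We need the bounds

$$\omega\le\rho,\qquad\omega\le2\rho^3. \tag{10}$$

The first follows from $\rho+1/\rho\ge2$. The second follows from $2\rho^4+1\ge2\rho^2+\frac12\ge2\rho$.

Let $e_k\triangleq\varphi\varphi_k'/\varphi_k>0$. Lemma 1 and the chain rule give $\varphi_k'\sin\varphi_k=P_{0,k}\sin\varphi$. They also give, for every $0\le k\le L$,

$$U=e_k\varphi_k\sin\varphi_k\,P_{k,L},\qquad e_k\le P_{0,k}^{1/3}. \tag{11}$$

Differentiating the product $P_{k,L}$ and using $P_{k,L}P_{0,l}=P_{0,L}P_{k,l}$, we obtain

$$-\varphi P_{k,L}'=UR_k,\qquad R_k\triangleq\sum_{l=k}^{L-1}\frac{s_lP_{k,l}}{q_l\sin\varphi_l}. \tag{12}$$

**Lemma 3 (Smooth terms).** *For $0\le k\le L$, we have $N[H_k]>-\frac12\omega U$.*

*Proof.* By (11) and (12),

$$\frac{N[H_k]}U=\frac{\tan(\varphi_k/2)}{e_k\varphi_k}-1+(1-\cos\varphi_k)R_k .$$

Put $y=P_{0,k}^{-1/3}\in[1,1/\rho]$. The first term is strictly larger than $y/2$. For $l\ge k$ we have $\varphi_l\le\varphi_k$, so $(1-\cos\varphi_k)/\sin\varphi_l\ge\tan(\varphi_l/2)\ge\varphi_l/2$. The last term is therefore at least

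$$\tfrac12\sum_{l=k}^{L-1}p_lP_{k,l}=\tfrac12(1-P_{k,L})=\tfrac12(1-\rho^3y^3).$$

Thus $N[H_k]/U>-\frac12(1+\rho^3y^3-y)$. The expression in parentheses is convex in $y$. Its values at the endpoints $1$ and $1/\rho$ are $\rho^3$ and $2-1/\rho$, so it is at most ω. □

**Lemma 4 (Gate terms).** *For $0\le j<L$, we have $N[G_j]\ge m_j\,\omega U$.*

*Proof.* Put $k=j+1$. By (11) and (12),

$$\frac{N[G_j]}U=\frac{1/e_j-1}{q_j\sin\varphi_j}+\varphi_jR_k .$$

*Earlier layers.* We have

$$1/e_j\ge P_{0,j}^{-1/3}\ge1+\tfrac13\sum_{i<j}p_i\ge1+\tfrac13\varphi_jS_{0,j}.$$

The first term is therefore at least $S_{0,j}/3\ge\omega S_{0,j}/3$.

*Later layers.* Since $\varphi_j\ge\varphi_k$, it remains to prove $\varphi_kR_k\ge\omega S_{k,L}$. Put $v_l=\varphi_k/\varphi_l$, so that $s_l\varphi_k=p_lv_l$. Using $\sin\varphi_l\le\varphi_l$,

$$\varphi_k\big(\varphi_kR_k-\omega S_{k,L}\big)\ge\sum_{l=k}^{L-1}p_l\Big(\frac{P_{k,l}}{q_l}v_l^2-\omega v_l\Big). \tag{13}$$

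By (10), $2P_{k,l}/q_l\ge2\rho^3\ge\omega$. Each summand is thus nondecreasing in $v_l$ on $[1,\infty)$. By Lemma 1, we may replace $v_l$ by its lower bound

$$\bar v_l\triangleq\prod_{k\le i<l}(1-2p_i/3)^{-1/2}\ge1 .$$

Set $y_l=P_{k,l}\bar v_l^2$, so that $y_k=\bar v_k=1$. Then

$$y_l-y_{l+1}=\frac{y_l\,p_l}{3(1-2p_l/3)}\le\frac{y_l\,p_l}{3q_l},\qquad \bar v_{l+1}-\bar v_l\ge\frac{p_l\bar v_l}3 .$$

Summing both inequalities shows that the right side of (13) is at least $3(1-y_L)-3\omega(\bar v_L-1)$.

Let $\rho_k=P_{k,L}^{1/3}\in[\rho,1]$. Since $1-2p_i/3\ge q_i^{2/3}$, we have $\bar v_L\le1/\rho_k$ and $y_L\le\rho_k$. The last bound is therefore at least

$$3(1-\rho_k)\big(1-\omega/\rho_k\big),$$

which is nonnegative by (10). □

For χ as in Lemma 2, Lemma 3 gives $N[\chi H_k]=\chi N[H_k]-\varphi\chi'H_k>-\frac12\omega U$. Summing over all terms yields the central inequalities

$$N[d]>\Gamma\,\omega U,\qquad N[d_1]\ge0\qquad\text{on }(0,\pi). \tag{14}$$

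### B.4 Proof of Theorem 1

**Item 3.** For the midpoint of an arc of length $2\varphi$, (9) gives $E=2d(\varphi)-d(2\varphi)=2\Gamma\varphi^2+O(\varphi^3)$. This is negative for small φ.

**Item 1.** By the symmetry of (6) in $b$ and $c$, assume $\alpha\triangleq\varphi_{ab}\ge\beta\triangleq\varphi_{ac}>0$. The angle $\gamma\triangleq\varphi_{bc}$ satisfies $\alpha-\beta\le\gamma\le\alpha+\beta$.

All factors in Table 1 are continuous and nonincreasing on $[0,\pi]$, with $F_i\in[-1,1]$ and $B_i\in[0,1]$. The presence of a term of type 1–3 ensures that $d>0$ on $(0,\pi]$ and $d_2>0$ on $(0,\pi)$.

*Case $\gamma>\alpha$.* By (14), $h(\varphi)\triangleq d(\varphi)/\varphi$ is strictly decreasing on $(0,\pi]$. Hence

$$E=\alpha\big(h(\alpha)-h(\gamma)\big)+\beta\big(h(\beta)-h(\gamma)\big)+(\alpha+\beta-\gamma)h(\gamma)>0. \tag{15}$$

*Case $\gamma\le\alpha$.* This case needs an argument because $d$ need not be increasing. For each term,

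$$F_i(\alpha)B_i(\alpha)-F_i(\gamma)B_i(\gamma)\le F_i(\gamma)\big(B_i(\alpha)-B_i(\gamma)\big)\le B_i(\gamma)-B_i(\alpha).$$

Summing gives $d(\gamma)-d(\alpha)\le d_1(\alpha)-d_1(\gamma)$. The function $d_1$ is nondecreasing. It is also subadditive, since $d_1(\varphi)/\varphi$ is nonincreasing by (14). Therefore $d_1(\alpha)-d_1(\gamma)\le d_1(\alpha-\gamma)\le d_1(\beta)$, and

$$E\ge d(\beta)-d_1(\beta)=d_2(\beta). \tag{16}$$

This is positive if $\beta<\pi$. If $\beta=\pi$, then $x_b=x_c=-x_a$ and $E=2d(\pi)>0$.

**Item 2.** The claim is trivial when $a\in\{b,c\}$, so we keep the notation of Item 1. Every triple of angles is realized on the two-dimensional sphere. Those with $\beta\ge\pi/2$ form a compact set, on which $E$ has a positive minimum by Item 1.

Now let $\beta<\pi/2$. There are three cases.

- If $\gamma\le\alpha$, use (16). The ratio $d_2(\beta)/\beta^2$ is bounded away from zero on $(0,\pi/2]$, by (9) and continuity.
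- If $\alpha<\gamma\le3\beta/2$, the last term of (15) is at least $\beta h(\pi)/2\ge\beta^2h(\pi)/\pi$.
- If $\gamma>\max(\alpha,3\beta/2)$, then (14) shows that the middle term of (15) is at least $\beta\,\Gamma\int_\beta^{3\beta/2}\omega U\varphi^{-2}\,d\varphi$. The integrand is at least $P_{0,L}^2\sin\varphi/\varphi$, which is bounded away from zero on $(0,3\pi/4]$.

In each case, $E\ge c_K\beta^2$. □

## C PROOFS AT FINITE WIDTH

In this section, $C$ denotes constants that depend only on $L$.

We use Theorem 3.1 of Arora et al. (2019) in the following form. Consider the ReLU network (1), two unit inputs, $\zeta\in(0,1)$ and $\varepsilon'\in(0,1/2)$. If $n\ge C\zeta^{-4}\log(1/\varepsilon')$, then with probability at least $1-\varepsilon'$,

$$\big|\langle\nabla\theta_a(W^0),\nabla\theta_b(W^0)\rangle-K(\varphi_{ab})\big|\le\zeta. \tag{17}$$

We also need the gradients to be stable near initialization. The argument below, which counts the gates that can flip, is standard (Allen-Zhu et al., 2019). We include it to make the dependence on the parameters explicit.

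**Lemma 5.** *Fix a unit input. Let $R\ge1$, $\ell\ge\max(1,\log n)$ and $n\ge CR^2\ell^3$. With probability at least $1-e^{-\ell}$, every $W$ within Euclidean distance $R$ of $W^0$ satisfies*

$$\|\nabla\theta(W)-\nabla\theta(W^0)\|\le C(R^2/n)^{1/6}\sqrt\ell .$$

*Proof.* Let $J^l$ be the diagonal matrix of the indicators $\mathbf 1\{z^l_i>0\}$. Set $z^{L+1}=\theta$ and $y^{L+1}=1$. For $1\le l\le L$, define

$$u^l=W_l^\top y^{l+1},\qquad y^l=\sqrt{2/n}\,J^lu^l .$$

Then $\nabla_{W_l}\theta=y^{l+1}(h^l)^\top$ for $0\le l\le L$. Downward induction gives $\langle z^l,y^l\rangle=\theta$. Put $\tau=(R^2/n)^{1/3}\le1$.

*Initialization.* With probability at least $1-e^{-\ell}$, the following hold for all $1\le l\le L$.

1. $\|W_l\|_{\rm op}\le3\sqrt n$ and $\frac12\le\|h^l\|\le2$. Consequently, $\|y^l\|\le C$.
2. At most $4\tau n$ coordinates of $z^l$ lie in $[-\tau,\tau]$.
3. $\|u^l\|_\infty\le C\sqrt\ell$.

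Given $h^{l-1}$, the coordinates of $z^l$ are independent $\mathcal N(0,\|h^{l-1}\|^2)$ variables. Item 1 follows from Bernstein's inequality and the Gaussian operator norm bound. For Item 2, each coordinate lies in $[-\tau,\tau]$ with conditional probability at most $2\tau$ when $\|h^{l-1}\|\ge\frac12$. Chernoff's bound applies because $\tau n\ge n^{2/3}$ exceeds a large multiple of $\ell$.

For Item 3, let Π be the projection orthogonal to $h^l$. Then

$$u^l=\theta\,h^l/\|h^l\|^2+\Pi W_l^\top y^{l+1}.$$

Given the lower layers, $W_l\Pi$ is independent of $z^{l+1}$ and of the upper layers, hence of $y^{l+1}$. Each coordinate of the second term is thus conditionally centered Gaussian, with variance at most $\|y^{l+1}\|^2$. Also, θ is $\mathcal N(0,\|h^L\|^2)$ given $h^L$. Gaussian tails, a union bound and Item 1 give Item 3.

*Perturbation.* Use tildes for the quantities computed at $W$. We have $\|\tilde z^1-z^1\|\le R$, and $\|\tilde W_l\|_{\rm op}\le4\sqrt n$ for $l\ge1$. Moreover,

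$$\|\tilde h^l-h^l\|\le\sqrt{2/n}\,\|\tilde z^l-z^l\|,\qquad\|\tilde z^{l+1}-z^{l+1}\|\le4\sqrt n\,\|\tilde h^l-h^l\|+2R .$$

By induction, $\|\tilde z^l-z^l\|\le CR$ and $\|\tilde h^l-h^l\|\le CR/\sqrt n$.

A gate flips only if its coordinate starts in $[-\tau,\tau]$ or moves by more than τ. So at most $4\tau n+CR^2/\tau^2\le C\tau n$ gates flip in each layer. Now write

$$\tilde y^l-y^l=\sqrt{2/n}\,\big[(\tilde J^l-J^l)u^l+\tilde J^l(\tilde u^l-u^l)\big].$$

By Items 1 and 3, its norm is at most $C\sqrt{\tau\ell}+C\|\tilde y^{l+1}-y^{l+1}\|+CR/\sqrt n$. Since $R/\sqrt n\le\sqrt\tau$, downward induction gives $\|\tilde y^l-y^l\|\le C\sqrt{\tau\ell}$. The formula for $\nabla_{W_l}\theta$ completes the proof. □

**Proof of Theorem 2.** Let $\zeta=c_0\Delta^2$, where $c_0\in(0,1)$ will be chosen depending only on $L$. Set $G=1+\sqrt{L+2}$ and $R=1+4G\eta T$. Let $\mathcal B$ be the ball of radius $R$ around $W^0$.

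Apply (17) to all pairs, including equal ones, with $\varepsilon'=\varepsilon/(2A^2)$. Apply Lemma 5 to all alternatives with $\ell=\log(2nA/\varepsilon)$. Take $C_L$ in (7) large enough. Then, with probability at least $1-\varepsilon$, (17) holds for all pairs and every gradient stays within ζ of its initial value on $\mathcal B$. On this event, all gradients on $\mathcal B$ have norm at most $G$, and

$$\big|\langle\nabla\theta_a(W),\nabla\theta_b(W')\rangle-K(\varphi_{ab})\big|\le(2G+1)\zeta\qquad\text{for all }a,b\in\mathcal A,\ W,W'\in\mathcal B. \tag{18}$$

This event does not depend on the observations. Since $|\delta^t|\le2$, a step starting in $\mathcal B$ has length at most $4G\eta$. By induction, all $T$ iterates stay in $\mathcal B$.

Consider a step comparing $a$ with $b$, and let $W(v)=W^{t-1}+v(W^t-W^{t-1})$ for $v\in[0,1]$. Every preactivation is continuous and piecewise polynomial in $v$. On each piece, it either vanishes identically or has finitely many zeros. The chain rule with $\sigma'(0)=0$ is therefore valid outside a finite set, and

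$$\delta^t(\theta^t-\theta^{t-1})_{a\ominus c}=\eta(\delta^t)^2\int_0^1\big\langle\nabla\theta_{a\ominus c}(W(v)),\nabla\theta_{a\ominus b}(W^{t-1})\big\rangle\,dv .$$

By (18), the integrand is within $4(2G+1)\zeta$ of $E(a,b,c)$.

Suppose $L\ge5$, so that $\Gamma>0$. If $a\in\{b,c\}$, the integral is zero. Otherwise, Theorem 1 gives $E(a,b,c)\ge c_K\Delta^2$, and the integral is positive once $c_0$ is small. For individual monotonicity, replace $\theta_{a\ominus c}$ by $\theta_a$. When $a\ne b$, the integrand is then within $2(2G+1)\zeta$ of $d(\varphi_{ab})=\frac12E(a,b,b)\ge\frac12c_K\Delta^2$, so it is positive as well.

Suppose $L\le4$, so that $\Gamma<0$. Theorem 1 provides a triple, with angles depending only on $L$, for which $E(a,b,c)<0$. Take $\Delta=1$ and choose $c_0$ so that $4(2G+1)c_0<|E(a,b,c)|$. The integral is then negative at every step comparing $a$ with $b$. □
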